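# Instance-Optimal Graph Propagation Computation: A Local Chebyshev Wave Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph propagation (GP) computation evaluates $f(P)e_s$, where $P$ is the random walk matrix of an undirected graph and $s$ is a source node. Known local algorithms have worst-case bounds for special functions $f$ or, like ChebyPush, bounds that assume a stable graph. We give a deterministic local algorithm, WavePush, that is nearly optimal on every single instance. It handles every polynomial $f$ of degree $K$ and every degree-weighted $l_p$-error, including the degree-normalized error. To reach error $\epsilon$, it spends $\mathrm{poly}(K,\log(n/\epsilon))$ times the fewest queries that certify error $\epsilon/(\mathrm{poly}(K)\log n)$ on the given graph and source. No always-correct algorithm can beat this benchmark, even one designed for that instance. WavePush uses a table of constants, independent of $f$ and of the graph, which we prove to exist but do not construct. For $p=1$ and $p=2$ we give an explicit algorithm, TollPush. Its overhead in queries and accuracy is $O(1)$ for $p=1$ and $O(K)$ for $p=2$.

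## 1 Introduction

Personalized PageRank (PPR), heat kernel PageRank and the polynomial filters of graph neural networks are all GP computations. On a large graph, one wants to compute them locally, reading only the part of the graph that matters.

The state of the art falls into two groups. For functions with nonnegative Taylor coefficients, push methods have worst-case bounds independent of the graph size [2, 3, 4]. For PPR these bounds are now almost optimal [7]. For general functions, Yang, Li, Liao, Lin and Wang [1] proposed ChebyPush, which runs the Chebyshev recurrence on a subset of the nodes. They bound its time by $O(K^2/\epsilon)$, assuming that the matrices $T_k(P)$ are uniformly bounded in $l_1$. Without that assumption, the bound fails already on a tree (Lemma 2.4).

An assumption such as stability tries to describe the graphs on which propagation is easy. This suggests a more basic question: *can one algorithm be fast on every instance that is easy, for whatever reason?* The difficulty is cancellation. A signed propagation can spread thinly over exponentially many nodes and then refocus, as on the welded trees of [9]. Small entries are therefore not always safe to drop. Dropping entries also destroys cancellations, so an algorithm may end up chasing its own errors.

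We answer the question affirmatively, up to polynomial factors in $K$ and logarithms. The benchmark is $\mathrm{Cert}_p(\epsilon)$, the length of the shortest query sequence that determines the answer to within $\epsilon$ on the given instance. Our contributions are as follows.

**New theoretical results.** We collect all the Chebyshev vectors into one object, the *Chebyshev wave*. We measure a part of it by the largest error into which any graph could focus that part. We then prove that a short certificate forces the wave to be concentrated on a set of small volume (Theorem 3.4).

**Novel algorithms.** We show how to find such a set locally, which gives the following bounds on every instance (Theorems 4.5 and 5.1).

| Algorithm | Error | Queries | Time | $Q^*$ |
|---|---|---|---|---|
| WavePush | any $p\in[1,\infty]$ | $K^{O(1)}\tilde O(Q^*)$ | $K^{O(1)}\tilde O(Q^*)$ | $\mathrm{Cert}_p\big(\epsilon/(K^{O(1)}\log n)\big)$ |
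| TollPush | $p=2$ | $O(KQ^*)$ | $O(K^2Q^*)$ | $\mathrm{Cert}_2(\epsilon/(3K))$ |
| TollPush | $p=1$ | $O(Q^*)$ | $O(KQ^*)$ | $\mathrm{Cert}_1(\epsilon/13)$ |

Here $\tilde O$ hides powers of $\log(n/\epsilon)$. Some loss in accuracy is unavoidable (Lemma 2.5). The benchmark covers deterministic and Las Vegas algorithms, and we make no claim about algorithms that may err.

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected, with no isolated nodes. For $G=(V,E)$ with $n$ nodes, let $A$ be the adjacency matrix, $D=\mathrm{diag}(d_u)$ the degree matrix, and $\mathrm{vol}(S)=\sum_{u\in S}d_u$. Put $P=AD^{-1}$ and $W=D^{-1}A$. The vector $x|_S$ agrees with $x$ on $S$ and is zero elsewhere.

The GP function is a real polynomial
$$f(x)=\sum_{k=0}^Kc_kT_k(x)=\sum_{k=0}^K\zeta_kx^k,$$
where the $T_k$ are the Chebyshev polynomials, $K\ge2$, and $|f|\le1$ on $[-1,1]$. Thus $|c_k|\le2$. The GP vector is $y=f(P)e_s$. Its *density* is $D^{-1}y=f(W)x_0$, where $x_0=e_s/d_s$.

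An *arc* is an ordered pair $(u,v)$ of adjacent nodes, and $u$ is its tail. We regard a function on nodes as a function on arcs by evaluating it at the tail. Its $l_p$-norm is then $\|x\|_p=(\sum_ud_u|x(u)|^p)^{1/p}$, with $\|x\|_\infty=\max_u|x(u)|$. The dual exponent is $p'$.

**Definition 2.1.** The *$p$-error* of an estimate $\hat y$ is $\|D^{-1}(y-\hat y)\|_p$.

For $p=1$ and $p=\infty$, these are the $l_1$-error and the degree-normalized error of [1]. For $p=2$, it is the Euclidean norm of $D^{-1/2}(y-\hat y)$. Infinite expansions reduce to polynomials by truncation. On every graph, truncating a Taylor series costs at most $\sum_{k>K}|\zeta_k|$. For $p\ge2$, truncating a Chebyshev series costs at most $\sum_{k>K}|c_k|$.

A local algorithm is given $s$, $f$ and $\epsilon\in(0,1)$, but not $n$. It may query the degree or the $i$-th neighbor of $s$ or of any node returned earlier. Node names are arbitrary integers, and the output is a finitely supported vector. Queries, real arithmetic and dictionary operations have unit cost.

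**Definition 2.2 (Certificate).** An *$\epsilon$-certificate* for $(G,s)$ is a query sequence together with a finitely supported vector $\hat y$ that has $p$-error at most $\epsilon$ on every graph answering these queries as $G$ does. We let $\mathrm{Cert}_p(\epsilon)$ be one plus the smallest number of queries in such a certificate.

Every run of an always-correct algorithm yields a certificate, so it makes at least $\mathrm{Cert}_p(\epsilon)-1$ queries.

For a certificate with at most $Q$ queries, we use the following notation.

- $V^*$ consists of $s$ and the returned nodes.
- $E^*$ is the set of edges revealed by neighbor queries, so $|E^*|\le Q$.
- $B$ is the set of *open arcs*: those with tail in $V^*$ whose edge is not in $E^*$.
- $S^*$ is the set of nodes with more than half of their edges in $E^*$, so $\mathrm{vol}(S^*)\le4Q$.

A *completion* is a graph that keeps $V^*$ and $E^*$, redirects each open arc to its own new node, and is arbitrary on the new nodes.

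**Property 2.3.** In a completion of an $\epsilon$-certificate, the density restricted to the new nodes has $l_p$-norm at most $\epsilon$.

*Proof.* The completion gives the same answers as $G$. Name its new nodes outside the support of $\hat y$. ∎

Logarithms are binary. We write $a\preceq b$ if $a\le K^Cb$ for an absolute constant $C$.

### 2.2 Existing Solutions and Their Limitations

**Power iteration**, with or without Chebyshev acceleration, reads the whole $K$-hop neighborhood of $s$.

**Push methods** [2, 3, 4] prune the Taylor expansion. Their error bounds scale with $\sum_k|\zeta_k|$, which is exponential in $K$ for $f=T_K$.

**ChebyPush** [1] prunes the Chebyshev recurrence. In step $k$ it pushes each node $u$ whose residual exceeds $d_u\epsilon/(4K\sum_{l=k}^K|c_l|)$ in absolute value. A push adds $2/d_u$ times that residual to each neighbor. This can be polynomially slower than the classical push method, which takes $O(1/(\alpha\epsilon))$ time for PPR with parameter $\alpha$ [2].

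**Lemma 2.4.** Consider PPR with $\alpha=0.02$, truncated at the first $K$ with $\sum_{k>K}c_k<\epsilon/2$. On the ball of radius $K+1$ around $s$ in the 3-regular tree, ChebyPush performs $\Omega(\epsilon^{-1.14})$ pushes.

*Proof.* By [1], $c_k=c\beta^k$ for $k\ge1$, where $c>0$ is a constant and $\beta=0.817\ldots$. The threshold in step $k$ is therefore at most $\epsilon/(c\beta^k)$. If each level $i<k$ was pushed in step $i$, then every node of level $k$ has residual $\frac12(2/3)^k$ in step $k$. Hence level $k$ is pushed for all $k$ up to $\log(1/\epsilon)/\log(3/(2\beta))-O(1)<K$. Level $k$ has at least $2^k$ nodes, and $1/\log(3/(2\beta))>1.14$. ∎

Next, no deterministic algorithm competes with certificates of exactly the same accuracy.

**Lemma 2.5.** Let $f(x)=x^2$, $p=1$ and $\epsilon=1-1/N$. Every correct deterministic algorithm makes at least $N$ queries on some instance with $\mathrm{Cert}_1(\epsilon)\le4$.

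*Proof.* Take the tree of depth two in which $s$ has $N$ children, each of degree $3N$. After fewer than $N$ queries, the unseen grandchildren carry mass at least $1-2/(3N)>\epsilon$, and they can be renamed freely. So the algorithm makes an $N$-th query.

Its first $N-1$ queries miss some child. Turn that child into a leaf, which leaves these answers unchanged. Now three queries reveal $d_s$ and the leaf, and they certify the output $e_s/N$. ∎

## 3 Chebyshev Waves and Certificates

In this section we define the Chebyshev wave and show that every certificate makes it sparse. Fix $p$ and $f$.

### 3.1 The Chebyshev Wave

A *signal* is an element of the ring $\mathbb R[w]/(w^{K+1})$. Its weight $\mathrm{wt}(\theta)$ is the sum of the absolute values of its coefficients. A *field* is a finite family of signals. A field on nodes is again regarded as a field on arcs. Define a linear functional on signals by $L(1)=c_0$ and $L(w^k)=c_k/2$ for $1\le k\le K$.

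**Definition 3.1 (Chebyshev wave).** Let $\Gamma=\Gamma_G=I+2\sum_{k=1}^Kw^kT_k(W)$. The *wave* of $(G,s)$ is the field $\xi=\Gamma x_0$.

Applying $L$ entrywise gives $L(\xi)=f(W)x_0$. The Chebyshev recurrence is equivalent to
$$\Gamma=(1-w^2)I+2wW\Gamma-w^2\Gamma.\tag{1}$$
Hence $\Gamma$ is the inverse of the local operator
$$M=\sigma_0I-\sigma_1W,\qquad \sigma_0=\frac{1+w^2}{1-w^2},\qquad\sigma_1=\frac{2w}{1-w^2}.$$
Note that $\mathrm{wt}(\sigma_0)+\mathrm{wt}(\sigma_1)=2K+1$. Both $M$ and $\Gamma$ are symmetric for the bilinear form $\sum_ud_u\phi(u)r(u)$.

### 3.2 The Focusing Seminorm

**Definition 3.2.** A *lens* is a field $\phi=\Gamma_Hg$, where $H$ is any graph and $g$ is a real function on its nodes with $\|g\|_{p'}\le1$. The *direct* and *focusing* seminorms of a field $r=(r_a)$ are
$$\|r\|_{\rm dir}=\max_{j\ge1}\big\|(L(w^jr_a))_a\big\|_p,\qquad \|r\|_{\rm foc}=\sup_{j\ge1,\ \phi,\ \mu}\ \sum_{(a,b)\in\mu}|L(w^j\phi_br_a)|.$$
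Here $\phi$ ranges over all lenses, and $\mu$ over all partial matchings between the entries of $r$ and the arcs of $H$.

The recurrence gives $\|T_k(W)\|_{\infty\to\infty}\le3^k$. So each entry of a lens has weight at most $3^{K+1}$, and the supremum is finite.

**Lemma 3.3.**

(a) Neither seminorm increases when the entries are scaled by numbers in $[-1,1]$, or when a doubly stochastic matrix is applied. In particular, neither increases under $W$. Both satisfy $\|\theta r\|\le\mathrm{wt}(\theta)\|r\|$.

(b) For a field on the nodes of $G$, we have $\|\Gamma r\|_{\rm dir}\le\|r\|_{\rm foc}$ and $\|r\|_{\rm dir}\le(2K+1)\|r\|_{\rm foc}$.

(c) $\|r\|_{\rm foc}\le2\|r\|_{\rm dir}+3\|wr\|_{\rm foc}$.

*Proof.* (a) The claim on scaling and the inequality $\|wr\|\le\|r\|$ are immediate. Both seminorms are invariant under permutations, so Birkhoff's theorem covers doubly stochastic matrices. On arcs, $W$ is reversal followed by averaging over arcs with the same tail, which is doubly stochastic.

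(b) By duality and symmetry,
$$\|L(w^j\Gamma r)\|_p=\sup_{\|g\|_{p'}\le1}\sum_ud_u\,L\big(w^j(\Gamma g)(u)\,r(u)\big)\le\|r\|_{\rm foc}.$$
Apply this to $Mr$ for the second claim.

(c) By (1), $\Gamma_Hg=(1-w^2)g+2w\Gamma_H(W_Hg)-w^2\Gamma_Hg$. Hölder's inequality bounds the contribution of the first term by $2\|r\|_{\rm dir}$. Since $\|W_Hg\|_{p'}\le1$, the other two contribute at most $3\|wr\|_{\rm foc}$. ∎

### 3.3 Why Certificates Force Sparse Waves

**Theorem 3.4.** Every $\epsilon$-certificate for $(G,s)$ satisfies $\big\|\xi|_{V\setminus S^*}\big\|_{\rm foc}\preceq\epsilon$.

The proof hides a fresh copy of $G$ behind the open arcs, and an arbitrary lens behind that copy. The parts are joined by couplings of adjustable strength, which lets us separate a single pass of the wave from all its echoes.

*Proof.* Let $q=4K^2$. A *cloud* is an independent set of $q$ new nodes.

**Step 1: cables.** Build a completion $G_0$ as follows. Redirect each open arc $a$ to a new node $z_a$, and join $z_a$ to all nodes of a cloud $C_{a,0}$. Continue with clouds $C_{a,1},\dots,C_{a,K}$, joining consecutive clouds completely. We call this path of clouds a *cable*.

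Let $\xi^0$ be the wave of $G_0$, which is constant on each cloud. Denote its values at the tail of $a$, at $z_a$ and on $C_{a,0}$ by $\kappa_a$, $\upsilon_a$ and $\eta_a$, respectively.

Put $\Delta_i=\xi^0(C_{a,i})-w\,\xi^0(C_{a,i-1})$. Equation (1) gives $\Delta_i=w\Delta_{i+1}$ for $1\le i<K$. Also $\Delta_K=0$, since the last two clouds are at distance more than $K$ from $s$. Hence $\xi^0(C_{a,i})=w^i\eta_a$. At $C_{a,0}$ and at $z_a$, equation (1) now reads
$$2w\upsilon=\big[(q+1)(1+w^2)-2qw^2\big]\eta,\qquad 2w\kappa=(q+1)(1+w^2)\upsilon-2qw\eta.$$
Property 2.3 gives $\|L(\upsilon)\|_p\le\epsilon$ and $\|L(w^i\eta)\|_p\le\epsilon$ for all $i\ge0$. Therefore, for $r\in\{\kappa,\upsilon\}$,
$$\|r\|_{\rm dir}\preceq\epsilon,\qquad\text{and}\qquad w^2r=\theta\eta\ \text{ for a signal }\theta\text{ with }\mathrm{wt}(\theta)\preceq1.\tag{2}$$

**Step 2: a lens behind a copy of $G$.** Let $\iota$ be an injection from $B$ into the arcs of $G$. For a field $r$ on $B$, define a field on $V$ by
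$$[\iota r](v)=\frac1{d_v}\sum_{a:\ \iota(a)\text{ has tail }v}r_a.$$
Put $\chi=\Gamma_G[\iota\eta]$. We claim that
$$\|w^3\chi\|_{\rm foc}\le32K^4\epsilon.\tag{3}$$

Fix a lens $\phi=\Gamma_Hg$, an index $1\le j\le K$, and a matching $\mu$ between arcs of $G$ and arcs of $H$. Form a network from the cables, with each cloud viewed as one node, a fresh copy $G'$ of $G$, and $H$. Call their edges *main* edges. Add the following *side* edges.

- For each $a\in B$, join $C_{a,j}$ to the tail of $\iota(a)$ in $G'$.
- For each $(a',b)\in\mu$, join a new *relay* node to the tail of $a'$ in $G'$ and to the tail of $b$ in $H$.
- Attach pendant nodes until every node of the cables, $G'$ and $H$ has exactly twice as many side edges as main edges.

This network is a simple graph. For $\gamma\in\{0,\frac1q,\dots,\frac12\}$, replace each of its nodes by a cloud. Replace each main edge by a $(1-2\gamma)q$-regular bipartite graph, and each side edge by a $\gamma q$-regular one. Keep $V^*$, $E^*$ and the nodes $z_a$ with their edges, and discard isolated nodes. The result is a completion.

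On functions that are constant on clouds, its walk matrix acts as a matrix $W_\gamma$ that is affine in $\gamma$. The row of a node $v$ of $G'$ or $H$ has entry $(1-2\gamma)/d_v$ for each main edge and $\gamma/d_v$ for each side edge. Cable rows are affine too, since their degrees do not depend on $\gamma$. A relay row has two entries $\frac12$, and a pendant row has one entry $1$. At $\gamma=0$ no row depends on a relay or pendant node, so discarding them is harmless.

The wave $\xi^\gamma$ solves $(\sigma_0I-\sigma_1W_\gamma)\xi^\gamma=x_0$ and is a polynomial of degree at most $K$ in $\gamma$. Compare powers of $\gamma$ in this equation.

- The constant term is $\xi^0$ on $G_0$. It vanishes on $G'$, on $H$, on their pendant nodes and on the relays.
- The linear term is $\sigma_1w^j\chi$ on $G'$. It vanishes on $H$ and its pendant nodes. At the relay of $(a',b)$ it is $\frac{w}{1+w^2}\sigma_1w^j\chi_{a'}$.
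- The quadratic term on $H$ is $\Gamma_H$ applied to the field whose value at $v$ is $\sigma_1/d_v$ times the sum of the linear terms at the relays adjacent to $v$.

Let $F(\gamma)=\sum_{v\in H}d_vg(v)L(\xi^\gamma(v))$. By the symmetry of $\Gamma_H$,
$$\tfrac12F''(0)=\sum_{(a',b)\in\mu}L(w^j\phi_b\,\theta_0\chi_{a'}),\qquad\theta_0=\frac{w\sigma_1^2}{1+w^2}=\frac{4w^3}{(1-w^2)(1-w^4)}.$$

Property 2.3 and Hölder's inequality give $|F|\le\epsilon$ at the grid points. We now argue as Ehlich and Zeller [20] do. By Markov's inequality, a polynomial of degree at most $K$ satisfies $\max|F'|\le4K^2\max|F|$ on $[0,\frac12]$. Every point is within $1/(2q)$ of the grid, so $\max|F|\le\epsilon+\frac12\max|F|$. Thus $\max|F|\le2\epsilon$. Two more applications of Markov's inequality give $\frac12|F''(0)|\le16K^4\epsilon$.

Apply this bound separately to the pairs of $\mu$ with positive terms and to those with negative terms. This yields $\|\theta_0\chi\|_{\rm foc}\le32K^4\epsilon$. Claim (3) follows because $(1-w^2)(1-w^4)/4$ has weight at most $1$.

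**Step 3: removing the delay.** Let $r\in\{\kappa,\upsilon\}$ and $e=\Gamma_G[\iota r]$. By (2) and (3), $\|w^5e\|_{\rm foc}\preceq\epsilon$. Lemma 3.3(b) then gives $\|w^5e\|_{\rm dir}\preceq\epsilon$. By (1) and Lemma 3.3(a),
$$\|w^ie\|_{\rm dir}\le2\|r\|_{\rm dir}+3\|w^{i+1}e\|_{\rm dir}.$$
Five applications of this inequality, with (2), give $\|e\|_{\rm dir}\preceq\epsilon$. Five applications of Lemma 3.3(c) then give
$$\|\Gamma_G[\iota r]\|_{\rm foc}\preceq\epsilon,\qquad\text{and hence}\qquad\|[\iota r]\|_{\rm foc}=\|Me\|_{\rm foc}\preceq\epsilon.\tag{4}$$

**Step 4: comparison with the true wave.** Let $\bar\xi$ be the field on $V$ that equals $\xi^0$ on $V^*$ and is zero elsewhere. Let $\mathrm{id}$ and $\mathrm{rev}$ denote the identity and arc reversal. In $G_0$, an open arc $a$ brings $\upsilon_a$ to its tail. When $W$ acts on $\bar\xi$ in $G$, that arc instead brings $\kappa_a$ to its head. The edges of $E^*$ contribute equally in both graphs, so
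$$x_0-M\bar\xi=\sigma_1\big([\mathrm{rev}\,\kappa]-[\mathrm{id}\,\upsilon]\big).$$
Applying $\Gamma_G$ and (4) gives $\|\xi-\bar\xi\|_{\rm foc}\preceq\epsilon$.

For $u\in V^*\setminus S^*$, at least half of the arcs leaving $u$ are open. So $[\mathrm{id}\,\kappa](u)=t_u\bar\xi(u)$ with $t_u\ge\frac12$, and
$$\|\bar\xi|_{V\setminus S^*}\|_{\rm foc}\le2\|[\mathrm{id}\,\kappa]\|_{\rm foc}\preceq\epsilon.$$
The triangle inequality finishes the proof. ∎

## 4 An Instance-Optimal Push Method

It remains to find a sparse approximation of the wave without knowing $S^*$. Thresholding behaves well in Euclidean norms, but the focusing seminorm is not Euclidean. We show that a single Euclidean seminorm can stand in for it once the budget $Q$ is fixed.

### 4.1 A Euclidean Seminorm for Each Budget

Let $\mathcal B_Q$ be the set of signals $\sum_{b\in Z}\pm\phi_b$, where $\phi$ is a lens and $Z$ is a set of at most $Q$ of its arcs. This is a bounded subset of $\mathbb R^{K+1}$. Choose from it a basis $\phi^1,\phi^2,\dots$ of its span whose determinant is at least half the supremum in absolute value. By Cramer's rule, every element of $\mathcal B_Q$ is a combination of the $\phi^i$ with coefficients in $[-2,2]$. Such a basis is called a barycentric spanner [19].

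These bases, for $Q=1,2,4,\dots$, form the *table* used by WavePush. Each consists of at most $(K+1)^2$ numbers and depends only on $p$, $K$ and $Q$. With $\rho=1-1/K$, define
$$|r|_Q^2=\sum_i\sum_{j=1}^K\rho^{-2j}L(w^j\phi^ir)^2.$$
This is a Euclidean seminorm on signals. Shifting the index $j$ shows that $|wr|_Q\le\rho|r|_Q$.

**Lemma 4.1.** Let $r$ be a field.

(a) If $|r_a|_Q\le\tau$ for all $a$, and $\sum_a|r_a|_Q\le\lambda Q\tau$ with $\lambda\ge1$, then $\|r\|_{\rm foc}\le2(K+1)^{3/2}\lambda\tau$.

(b) The $Q$ largest values $|r_a|_Q$ sum to at most $4K(K+1)\,Q\,\|r\|_{\rm foc}$.

*Proof.* (a) Fix a lens $\phi$ and an index $j\geq1$. For every signal $e$ and every set $Z$ of at most $Q$ arcs, choosing the signs in $\mathcal B_Q$ suitably gives
$$\sum_{b\in Z}|L(w^j\phi_be)|\le2\sum_i|L(w^j\phi^ie)|\le2\sqrt{K+1}\,|e|_Q.$$
In particular, null signals of $|\cdot|_Q$ contribute nothing. Take an orthonormal basis $(e_l)$ modulo the null signals, and put $t_b=\sum_l|L(w^j\phi_be_l)|$. Then $|L(w^j\phi_br_a)|\le|r_a|_Q\,t_b$, and any $Q$ of the $t_b$ sum to at most $2(K+1)^{3/2}$. The numbers $|r_a|_Q/(\lambda\tau)$ lie in $[0,1]$ and sum to at most $Q$, so the claim follows.

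(b) Let $I$ be a set of at most $Q$ entries, and write $\phi^i=\sum_{b\in Z}\pm\phi_b$. The set $I\times Z$ splits into $Q$ matchings. Hence $\sum_{a\in I}|L(w^j\phi^ir_a)|\le Q\|r\|_{\rm foc}$. Sum over $i$ and $j$, and use $\rho^{-j}\le4$. ∎

The same seminorms give a stopping rule. Let $J\ge0$ be the least integer such that $r$ has at most $2^J$ nonzero entries. For $Q=1,2,4,\dots,2^J$, divide the sum of the $Q$ largest values $|r_a|_Q$ by $Q$, and let $E$ be the largest result. Define
$$\mathrm{Est}(r)=4(K+1)^{3/2}(J+1)E.$$
For a field on nodes, this is computed by sorting the nodes of its support, each counted with multiplicity $d_u$.

**Lemma 4.2.** For a field on $V$, we have $\|r\|_{\rm foc}\le\mathrm{Est}(r)\preceq\log n\cdot\|r\|_{\rm foc}$.

*Proof.* The upper bound follows from Lemma 4.1(b) and $J+1=O(\log n)$.

For the lower bound, note that fewer than $Q$ entries have $|r_a|_Q>E$. For $Q=1$ there are none. Put an entry in class $i$ if $Q=2^{i+1}$ is the first budget with $|r_a|_Q>E$. Put the remaining nonzero entries in class $J$. Class $i$ has at most $2^{i+1}$ entries, each with $|r_a|_{2^i}\le E$. Apply Lemma 4.1(a) with $\lambda=2$ to each class. ∎

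### 4.2 The WavePush Algorithm

Set $h=1/(2K)$, $\delta=h^2/4$ and $R=3/\delta$. For a field on $V$, let $\|r\|_{(Q)}^2=\sum_ud_u|r(u)|_Q^2$. The map $\mathrm{Shrink}_\tau$ replaces $r(u)$ by $0$ if $|r(u)|_Q\le\tau$, and by $(1-\tau/|r(u)|_Q)\,r(u)$ otherwise. Modulo null signals, it is the identity minus the projection onto a convex set. It is therefore nonexpansive in $\|\cdot\|_{(Q)}$.

**Algorithm 1: WavePush**

1. **for** $t=1,2,\dots$ and $i=1,\dots,t$ **do**
2. &emsp; $Q\leftarrow2^t$; $\ \tau\leftarrow\epsilon/2^i$; $\ \tau_0\leftarrow\max\{\tau,|1|_Q\}$; $\ \hat\xi_0\leftarrow0$
3. &emsp; **for** $k=0,1,\dots$ **do**
4. &emsp;&emsp; $\hat r_k\leftarrow x_0-M\hat\xi_k$
5. &emsp;&emsp; $\hat\xi_{k+1}\leftarrow\mathrm{Shrink}_{\tau_k}(\hat\xi_k+h\hat r_k)$
6. &emsp;&emsp; **if** $\mathrm{vol}(\mathrm{supp}\,\hat\xi_{k+1})>5R^2Q$ **then** go to the next pair $(t,i)$
7. &emsp;&emsp; **if** $\tau_k=\tau$ and $\|\hat\xi_{k+1}-\hat\xi_k\|_{(Q)}\le\tau$ **then**
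8. &emsp;&emsp;&emsp; **if** $\mathrm{Est}(\hat r_k)>\epsilon/3$ **then** go to the next pair $(t,i)$
9. &emsp;&emsp;&emsp; **return** $D\,L\big((1-w^2)x_0+2wW\hat\xi_k-w^2\hat\xi_k\big)$
10. &emsp;&emsp; $\tau_{k+1}\leftarrow\max\{\tau,(1-\delta)\tau_k\}$

We call the work for one pair $(t,i)$ a *run*. Line 4 reads only the adjacency lists of the current support, the degrees of the nodes in those lists, and $d_s$. By Line 6, an iteration therefore costs $K^{O(1)}Q$ operations, apart from Line 8.

### 4.3 Theoretical Analysis of WavePush

In the next two lemmas, $|\cdot|$ and $\|\cdot\|$ stand for $|\cdot|_Q$ and $\|\cdot\|_{(Q)}$.

**Lemma 4.3.** Every field $r$ on $V$ satisfies $\|r\|\le\|Mr\|/h$ and $\|(I-hM)r\|\le(1-2\delta)\|r\|$. Every run has $O(K^2(K+\log(Q/\tau)))$ iterations.

*Proof.* Let $\nu=(1+w)/(1-w)$. Any signal can be written as $e=(1-w)z$, and then $\nu e=(1+w)z$. Thus
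$$\langle\nu e,e\rangle=|z|^2-|wz|^2\ge\frac{1-\rho}{1+\rho}\max\{|e|^2,|\nu e|^2\}\ge h\max\{|e|^2,|\nu e|^2\}.$$
The same holds for $\nu^{-1}$. By convexity, it also holds for convex combinations of $\nu$ and $\nu^{-1}$. Now
$$M=\nu\,\frac{I-W}2+\nu^{-1}\,\frac{I+W}2,$$
and $W$ is self-adjoint for the degree weights, with spectrum in $[-1,1]$. Expanding in its eigenvectors gives $\langle Mr,r\rangle\ge h\max\{\|r\|^2,\|Mr\|^2\}$. This proves the first claim. It also gives
$$\|(I-hM)r\|^2\le\|r\|^2-h\langle Mr,r\rangle\le(1-h^2)\|r\|^2,$$
which proves the second.

Since $\|x_0\|\le|1|\le\tau_0$, we have $\|\hat\xi_{k+1}\|\le(1-2\delta)\|\hat\xi_k\|+h\tau_0$. So all iterates have seminorm at most $4K\tau_0$. The threshold reaches $\tau$ after $O(K^2\log(2\tau_0/\tau))$ iterations. From then on, $\|\hat\xi_{k+1}-\hat\xi_k\|$ shrinks by a factor $1-2\delta$ per iteration. Finally, $|1|\le2^{O(K)}Q$ by the bound on the weights of lens entries. ∎

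**Lemma 4.4.** Suppose that some set $S^*$ has $\mathrm{vol}(S^*)\le Q$ and $\|\xi|_{V\setminus S^*}\|_{\rm foc}\le\tau/(12K(K+1))$. Then the run with parameters $Q$ and $\tau$ reaches Line 8, and at that point $\|\hat r_k\|_{\rm foc}\preceq\tau$.

*Proof.* **A reference solution.** By Lemma 4.1(b), the nodes outside $S^*$ with $|\xi(u)|>\tau/3$ have volume less than $Q$. Add them to $S^*$ to get a set $S$ with $\mathrm{vol}(S)\le2Q$. Put $\xi^\circ=\xi|_S$ and $r^\circ=x_0-M\xi^\circ=M(\xi|_{V\setminus S})$. Then
$$|r^\circ(u)|\le(2K+1)\tau/3\le K\tau\ \text{ for all }u,\qquad\|r^\circ\|_{\rm foc}\le\tau.\tag{5}$$

**The iterates stay close to it.** By (5), $h|r^\circ(u)|\le\tau_k/2$. So one iteration applied to $\xi^\circ$ leaves it zero outside $S$, and moves each entry in $S$ by at most $\frac32\tau_k$. Since an iteration is a contraction,
$$\|\hat\xi_{k+1}-\xi^\circ\|\le(1-2\delta)\|\hat\xi_k-\xi^\circ\|+3\tau_k\sqrt Q.$$
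Initially $\|\xi^\circ\|\le\|\xi\|\le\tau_0/h$, by Lemma 4.3. Using $\tau_{k+1}\ge(1-\delta)\tau_k$ and $\delta R=3$, induction gives
$$\|\hat\xi_k-\xi^\circ\|\le R\tau_k\sqrt Q.\tag{6}$$

**The iterates stay sparse.** We have
$$\hat\xi_k+h\hat r_k=\xi^\circ+hr^\circ+(I-hM)(\hat\xi_k-\xi^\circ).$$
If a node outside $S$ survives Line 5, the last term has seminorm at least $\tau_k/2$ at that node. By (6), such nodes have volume at most $4R^2Q$. Together with $S$ they have volume at most $5R^2Q$, so Line 6 never ends the run.

**The final residual cannot be focused.** Shrinking moves each entry by at most $\tau$. The test in Line 7 therefore implies $h|\hat r_k(u)|\le2\tau$ for all $u$. Let $e=\hat r_k-r^\circ=M(\xi^\circ-\hat\xi_k)$. By (5), $|e(u)|\le5K\tau$ for all $u$. By the support bound, (6) and the Cauchy–Schwarz inequality,
$$\sum_ud_u|e(u)|\le(2K+1)\sum_ud_u|\xi^\circ(u)-\hat\xi_k(u)|\le(2K+1)\sqrt5\,R^2Q\tau.$$
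Lemma 4.1(a) gives $\|e\|_{\rm foc}\preceq\tau$. Adding $r^\circ$ and using (5) proves the lemma. ∎

**Theorem 4.5 (Instance optimality).** There is an absolute constant $C$ such that the following holds for all $p\in[1,\infty]$, $f$, $\epsilon$, $G$ and $s$. WavePush returns a vector with $p$-error at most $\epsilon$, in time
$$\big(K\log(n/\epsilon)\big)^{O(1)}\cdot\mathrm{Cert}_p\Big(\frac{\epsilon}{K^C\log n}\Big).$$
If only queries are counted, $n$ can be removed. With $\|\cdot\|_{\rm foc}$ in place of $\mathrm{Est}$, the algorithm makes at most $(K\log(2Q^*/\epsilon))^{O(1)}Q^*$ queries, where $Q^*=\mathrm{Cert}_p(\epsilon/K^C)$.

*Proof.* By (1), the density of the output differs from $L(\xi)$ by $L\big((2wW-w^2)(\xi-\hat\xi_k)\big)$. Also $\xi-\hat\xi_k=\Gamma\hat r_k$. By Lemmas 3.3(b) and 4.2, the error is at most
$$3\|\Gamma\hat r_k\|_{\rm dir}\le3\|\hat r_k\|_{\rm foc}\le3\,\mathrm{Est}(\hat r_k)\le\epsilon.$$

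For the running time, let $\epsilon_1=\epsilon/(K^C\log n)$ and $Q^*=\mathrm{Cert}_p(\epsilon_1)$. By Theorem 3.4, there is an absolute constant $C_1$ such that Lemma 4.4 applies whenever $Q\ge4Q^*$ and $\tau\ge K^{C_1}\epsilon_1$. Choose $i$ with
$$K^{C_1}\epsilon_1\le\epsilon/2^i<2K^{C_1}\epsilon_1.$$
For $C$ large enough, $i\ge1$. A run with this $i$ and with $Q\ge4Q^*$ reaches Line 8 with $\mathrm{Est}(\hat r_k)\preceq\epsilon_1\log n$. The hidden exponent does not depend on $C$, so this is at most $\epsilon/3$ for $C$ large enough.

The algorithm thus stops no later than the first $t$ with $2^t\ge\max\{4Q^*,K^C\log n\}$. Sum the costs of the runs up to that point, using Lemma 4.3 and $Q^*=O(n^2)$. This gives the time bound.

Evaluating $\|\hat r_k\|_{\rm foc}$ needs no further queries. Using it in Line 8 removes the factor $\log n$ from the argument above, which gives the query bound. ∎

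## 5 Explicit Algorithms for $p=1$ and $p=2$

For these two errors, no table is needed and the overheads are small. The method differs from ChebyPush in two respects. It processes the coefficients in reverse order, as Horner's and Clenshaw's rules do [22]. It also charges each arc one toll over the whole computation, rather than applying a new threshold in every step.

### 5.1 The TollPush Algorithm

For $p=1$, let $U=W$, $a_l=\zeta_l$ and $\epsilon_1=\epsilon/13$.

For $p=2$, let $a_l=c_l$ and $\epsilon_1=\epsilon/(3K)$. Let $U$ be the following operator on real functions on arcs, which goes back to Szegedy [21]:
$$(U\psi)(u,v)=\frac2{d_u}\sum_{v'\sim u}\psi(v',u)-\psi(v,u).$$
Let $\Pi$ denote averaging over arcs with the same tail. Then $U$ is arc reversal followed by the reflection $2\Pi-I$, so it is orthogonal. For a function $x$ on nodes, direct computation gives $\Pi Ux=Wx$ and $U^2x=2UWx-x$. Hence $\Pi U^kx=T_k(W)x$.

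In both cases, $U$ and $\Pi$ are $l_p$-contractions, and $f(W)x_0=\Pi\sum_la_lU^lx_0$.

**Algorithm 2: TollPush**

1. **for** $Q=1,2,4,\dots$ **do**
2. &emsp; $\psi_{K+1}\leftarrow0$; implicitly give each arc $a$ the toll $t_a\leftarrow\epsilon_1^p/Q$
3. &emsp; **for** $l=K,\dots,1$ **do**
4. &emsp;&emsp; $\tilde\psi\leftarrow U\psi_{l+1}+a_lx_0$
5. &emsp;&emsp; $\delta_l(a)\leftarrow\mathrm{sign}(\tilde\psi(a))\min\{|\tilde\psi(a)|,t_a^{1/p}\}$ and $t_a\leftarrow t_a-|\delta_l(a)|^p$ for each arc $a$
6. &emsp;&emsp; $\psi_l\leftarrow\tilde\psi-\delta_l$
7. &emsp;&emsp; **if** $\sum_{j\ge l}\|\delta_j\|_p^p>\epsilon^p/K^{p-1}$ **then** go to the next $Q$
8. &emsp; **return** $D\,\Pi(U\psi_1+a_0x_0)$

Call an arc *paid* if $t_a=0$. Only paid arcs carry a nonzero value of $\psi_l$. The arcs leaving a node whose reverses are unpaid all have the same history, so they are stored as one record. The node's adjacency list is read when that record becomes paid, after the test in Line 7. An iteration therefore costs $O(1+\#\text{paid arcs})$, and the queries of a whole run obey the same bound.

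### 5.2 Theoretical Analysis of TollPush

**Theorem 5.1.** TollPush returns a vector with $p$-error at most $\epsilon$. Let $Q^*=\mathrm{Cert}_p(\epsilon_1)$. For $p=1$, it uses $O(Q^*)$ queries and $O(KQ^*)$ time. For $p=2$, it uses $O(KQ^*)$ queries and $O(K^2Q^*)$ time.

*Proof.* The error in the density is $\Pi\sum_lU^l\delta_l$. By Line 7 and Hölder's inequality, its norm is at most $\epsilon$. Line 7 also limits the number of paid arcs to $13Q$ for $p=1$, and to $9KQ$ for $p=2$. So it suffices to prove that a run with $Q\ge Q^*$ is never abandoned. Fix an $\epsilon_1$-certificate with at most $Q$ queries.

**The case $p=2$.** Consider the completion that attaches a path of $K+1$ new nodes to each open arc. Run the recurrence on it with no tolls. Let $\psi_l^*$ be its state on the arcs of $E^*$, and $k_l$ its state on the open arcs.

At a node of degree two, $U$ passes each value on without reflection. So nothing returns from the paths, and in $G$ we have
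$$\psi_l^*+k_l=U\psi_{l+1}^*+a_lx_0.\tag{7}$$
The final density at the $l$-th node of the path of $a$ is $k_l(a)/2$. Property 2.3 therefore gives $\sum_{l=1}^K\|k_l\|_2^2\le2\epsilon_1^2$.

Let $e_l=\psi_l-\psi_l^*$. Split $\delta_l=\delta_l'+\delta_l''$ into its parts on and off the arcs of $E^*$. By (7),
$$e_l+\delta_l''=Ue_{l+1}+k_l-\delta_l'.\tag{8}$$
On the support of $\delta_l''$ we have $e_l=\psi_l$, and $\psi_l(a)\delta_l(a)\ge0$ for every arc. Hence
$$\|e_l\|_2^2+\|\delta_l''\|_2^2\le\big(\|e_{l+1}\|_2+\|k_l-\delta_l'\|_2\big)^2.$$
So the quantity $\big(\|e_l\|_2^2+\sum_{j\ge l}\|\delta_j''\|_2^2\big)^{1/2}$ grows by at most $\|k_l-\delta_l'\|_2$ in step $l$.

The vectors $k_l$ and $\delta_l'$ have disjoint supports. The tolls on the at most $2Q$ arcs of $E^*$ give $\sum_l\|\delta_l'\|_2^2\le2\epsilon_1^2$. By the Cauchy–Schwarz inequality, $\sum_l\|\delta_l''\|_2^2\le4K\epsilon_1^2$. The sum in Line 7 is thus at most $(4K+2)\epsilon_1^2\le\epsilon^2/K$.

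**The case $p=1$.** Let $W^*$ be $W$ with the entries outside $E^*$ set to zero, and put $g_l=\sum_{k\ge l}\zeta_k(W^*)^{k-l}x_0$. Attach to each open arc a complete $\Delta$-ary tree with levels $1,\dots,K+1$. As $\Delta\to\infty$, a walk inside a tree moves outward with probability tending to one. So the mass of $f(P)e_s$ on level $l\le K$ of the tree of $(u,v)$ tends to $g_l(u)$. Property 2.3 gives
$$\sum_{l=1}^K\ \sum_{(u,v)\in B}|g_l(u)|\le\epsilon_1.$$

Put $\psi_l^*=g_l|_{S^*}$ and $g_l'=g_l-\psi_l^*$. By the definition of $S^*$, $\sum_l\|g_l'\|_1\le2\epsilon_1$. Equation (7) now holds with
$$k_l=(W-W^*)g_{l+1}-Wg_{l+1}'+g_l',\qquad\sum_l\|k_l\|_1\le5\epsilon_1.$$
Split $\delta_l$ into its parts on and off $S^*$. Equation (8) and the same observation on signs give
$$\|e_l\|_1+\|\delta_l''\|_1\le\|e_{l+1}\|_1+\|k_l\|_1+\|\delta_l'\|_1.$$
Since $\mathrm{vol}(S^*)\le4Q$, we have $\sum_l\|\delta_l'\|_1\le4\epsilon_1$. Telescoping gives $\sum_l\|\delta_l''\|_1\le9\epsilon_1$. The sum in Line 7 is thus at most $13\epsilon_1=\epsilon$. ∎

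## 6 Further Related Work

**Local GP computation.** For PPR, Cui, Wei and Yang [5] and Zhou [6] achieve time $\tilde O(1/(\sqrt\alpha\,\epsilon))$. Li, Xu, Yang and Zhou [7] achieve $\epsilon^{-1-o(1)}$ with idealized linear solves. These bounds depend on $\alpha$ more mildly than ours, but they are worst-case bounds for one function. Yang et al. [8] determine the worst-case randomized complexity of nonnegative propagation under unweighted $l_p$-errors. Montanaro and Shao [10] prove exponential worst-case lower bounds for functions of sparse Hermitian matrices. To our knowledge, no earlier result gives instance optimality for general GP functions.

**Instance optimality.** The notion is due to Fagin, Lotem and Naor [11]. Grossman, Komargodski and Naor [12] study its relation to certificates. On graphs, it has been established for bidirectional shortest-path search [13] and, under degree conditions, for estimating the PageRank of a single node [14].

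**Sparse iterations.** Matching the best sparse approximation is the goal of adaptive wavelet methods [15]. The argument behind (6), soft thresholding with a decreasing threshold, follows Bachmayr and Schneider [16] and Xiao and Zhang [17]. Fountoulakis et al. [18] use soft thresholding for local PageRank. Bounding the explored volume by a quantity left behind at each explored node goes back to [2]. The new ingredients here are the reduction from certificates to sparsity, the reduction from the focusing seminorm to one Euclidean seminorm, and the comparison of tolls with certificates.

## 7 Conclusion

We have shown that local GP computation admits a nearly instance-optimal algorithm for every polynomial and every degree-weighted $l_p$-error, with no assumption on the graph. Up to the stated factors, the cost of an instance is the volume needed to hold its Chebyshev wave so that the remainder cannot be focused into a large error. Three questions remain open: constructing the table of WavePush efficiently, finding the best dependence on $K$, and developing an instance-wise theory for algorithms that may err.
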